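# Delayed and Temporally Sparse Updates Combined: A Sharp Stepsize Threshold for Convex Problems at Long Delays

Claude

*Autonomous unpublished manuscript*

## 1 INTUITIONS

### 1.1 CONNECTION TO LOCAL AND DELAYED UPDATE METHODS

Early analyses of local SGD control the disagreement between workers through a gradient bound $G$ (Stich, 2019; Yu et al., 2019). Later work replaced $G$ by noise and heterogeneity (Khaled et al., 2020; Koloskova et al., 2020). The source paper applies the $G$-based argument separately to an update with delay $t$ and to a temporally sparse update with period $d$. Their combination is delayed gradient averaging, which Zhu et al. (2021) also analyze under bounded gradients. The resulting drift term, of order $\gamma^2t^2G^2L^2$, is vacuous once the stepsize $\gamma$ exceeds $1/(Lt)$. Recent guarantees for related overlapping methods likewise take $\gamma$ inversely proportional to the number of overlapped steps (Maziane et al., 2026; Kopyshevskiy et al., 2026).

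We determine how far $\gamma$ can grow before $G$ becomes indispensable. On convex $L$-smooth losses with a common minimizer, either update alone is stable for $\gamma\le 1/(2L)$, whatever its delay or period. Their combination is not. Let $d\ge2$, and let $t/d$ be an integer larger than an absolute constant. We show that the largest safe constant stepsize has order
$$\frac{1}{L\,d^{2/3}\,t^{1/3}}.$$

- **Below the threshold**, with exact gradients, the gradient at the averaged model tends to zero on every such problem. On strongly convex losses, the iterates stay bounded in mean square even with bounded-variance noise and different minimizers (Theorem 2.3).
- **Above the threshold**, the averaged model can diverge exponentially on arbitrarily similar losses with condition number at most $3/2$. With gradients bounded by $G$, its gradient can stay of order $G$ forever (Theorem 2.5). This happens already for $d=2$.
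- **With the best constant stepsize** $\gamma\le1/L$, exact gradients and a common minimizer, the worst-case linear rate has time constant $\Theta(t\kappa^{2/3}+\kappa d^{2/3}t^{1/3})$ for condition number $\kappa\ge2$ (Theorem 2.7).

The closest idea is due to Charles & Rush (2022). They show that several gradient steps need not form a gradient field, and that federated averaging can cycle on non-convex losses. We quantify this defect and show that delay turns it into divergence even under strong convexity. Our use of rotating orbits follows the heavy-ball counterexamples of Lessard et al. (2016) and Goujaud et al. (2023). Our potential resembles the modified loss of Barrett & Dherin (2021), and its memory terms are of the usual Lyapunov–Krasovskii type.

### 1.2 WHERE THE CUBE ROOT COMES FROM

Put $a=\gamma Ld$ and $s=t/d$. The correction replays each disagreement $s$ rounds later, so a disagreement that rotates about once every $s$ rounds is barely damped. At unit amplitude, it moves about $1/s$ per round and loses energy of order $1/s^2$. A single gradient step does no work around a closed loop, but $d\ge2$ steps can do work of order $a^3$ per unit length. The gain exceeds the loss when $a^3s=(\gamma L)^3d^2t$ is large.

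## 2 THEORETICAL JUSTIFICATION

We minimize $f=\frac1J\sum_{j=1}^Jf_j$ with $J\ge2$ workers. Unless stated otherwise, gradients are exact and both assumptions below hold.

**Assumption 1** (Convex and $L$-smooth). *Each $f_j$ is convex, and $\nabla f_j$ is $L$-Lipschitz.*

**Assumption 2** (Common minimizer). *Some $w^*$ minimizes every $f_j$.*

Throughout, $t=sd$ with $s\ge1$ an integer, $a=\gamma Ld$, and $T=1+as=1+\gamma Lt$. The letters $c,C$ denote positive absolute constants, while $C'$ may depend on $\gamma,L,d,s$ and the strong convexity parameter $\mu$. Their values may change between occurrences.

**Delayed and Temporally Sparse Update Algorithm**

1. Set $w_{(0,j)}=w_0$ for all $j$.
2. **For** $n=1,2,\dots$, worker $j$ computes a gradient $\nabla w_{(n-1,j)}$ at its current point and sets
$$w_{(n,j)}=w_{(n-1,j)}-\gamma\nabla w_{(n-1,j)}.$$
   If $n=(r+1)d$, round $r$ ends:
   - The worker sends $u_{(r,j)}=\gamma\sum_{i=rd}^{n-1}\nabla w_{(i,j)}$.
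   - If $r\ge s$, it adds $u_{(r-s,j)}-\frac1J\sum_lu_{(r-s,l)}$ to $w_{(n,j)}$.
3. **Output** $\overline{w_n}=\frac1J\sum_jw_{(n,j)}$.

For $d=1$ this is the source paper's delayed update, with its delay parameter equal to $t+1$. Setting $s=0$ would give its temporally sparse update, which is stable for $\gamma\le1/L$ because gradient steps and averaging are nonexpansive.

We stack the workers' vectors and use the inner product $\langle x,y\rangle=\frac1J\sum_j\langle x_j,y_j\rangle$. Let $P$ replace every block by the average of the blocks, and let $Q=I-P$. With $x_r=(w_{(rd,j)})_j$, $q_r=Qu_r$, and $q_r=0$ for $r<0$, the algorithm reads
$$x_{r+1}=x_r-u_r+q_{r-s},\qquad e_r:=Qx_r=-\sum_{i=1}^sq_{r-i}.\tag{DTS}$$

### 2.1 PROOF OF STABILITY BELOW THE THRESHOLD

Translate $w^*$ to $0$ and let $\varphi(x)=\frac1J\sum_j(f_j(x_j)-f_j(0))$. One round from $x$ consists of $y_0=x$, $g_k=\nabla\varphi(y_k)$ and $y_{k+1}=y_k-\gamma g_k$. With indices in $\{0,\dots,d-1\}$, define
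$$U(x)=\gamma\sum_kg_k,\qquad S(x)=\gamma\sum_k\langle g_k,y_k\rangle,\qquad \Phi(x)=\gamma\sum_k\varphi(y_k)+\frac{\gamma^2}2\sum_{i<k}\|g_i\|^2,$$
where the last sum runs over pairs. The first lemma says that $U$ is the gradient of $\Phi$ up to a cubic error.

**Lemma 2.1.** *Let $a\le1/2$. Put $b=0$ if $d=1$, and $b=a^2/2$ otherwise. At every $x$,*
$$\Big(\gamma\sum_k\|g_k\|\Big)^2\le aS,\qquad \langle U,x\rangle\ge S/2,\qquad 0\le\Phi\le2S\le2a\|x\|^2,\tag{1}$$
$$\Phi(x+\delta)\le\Phi(x)+\langle U,\delta\rangle+\tfrac5{16}\|\delta\|^2+b\sqrt{aS}\,\|\delta\|\quad\text{for all }\delta.\tag{2}$$
*If every $f_j$ is $\mu$-strongly convex, then also $S\ge\gamma\mu d\|x\|^2/4$.*

*Proof.* Cocoercivity gives $\|g_k\|^2\le L\langle g_k,y_k\rangle$. With Cauchy–Schwarz, this proves the first inequality. It also gives $\|y_{k+1}\|^2\le\|y_k\|^2-\gamma\langle g_k,y_k\rangle$, so
$$S\le\|x\|^2-\|x-U\|^2\le2\langle U,x\rangle.$$
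The bounds on $\Phi$ follow from cocoercivity and $\varphi(y_k)\le\langle g_k,y_k\rangle\le L\|x\|^2$. The strongly convex bound follows from $\|y_k\|\ge(1-a)\|x\|$.

For (2), use primes for the round started at $x+\delta$, and put $\Delta_i=g_i'-g_i$. By nonexpansiveness, $y_k'-y_k=\delta-\gamma\sum_{i<k}\Delta_i$ has norm at most $\|\delta\|$, and $\|\Delta_i\|\le L\|\delta\|$. Hence
$$\varphi(y_k')-\varphi(y_k)\le\langle g_k,\delta\rangle-\gamma\sum_{i<k}\langle g_k,\Delta_i\rangle+\tfrac L2\|\delta\|^2,$$
$$\tfrac12\|g_i'\|^2-\tfrac12\|g_i\|^2\le\langle g_i,\Delta_i\rangle+\tfrac{L^2}2\|\delta\|^2.$$
Summing with the weights in $\Phi$ gives
$$\Phi(x+\delta)-\Phi(x)\le\langle U,\delta\rangle-\gamma^2\sum_{i<k}\langle g_k-g_i,\Delta_i\rangle+\Big(\frac a2+\frac{a^2}4\Big)\|\delta\|^2.$$
There are at most $d^2/2$ pairs, and none if $d=1$. Each satisfies $\|g_k-g_i\|\le L\sqrt{aS}$ by (1). □

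Let $\gamma_{\max}=1/(2L)$ if $d=1$, and $\gamma_{\max}=1/(3L(d^2t)^{1/3})$ if $d\ge2$. A *state* is a tuple $(x_r,q_{r-1},\dots,q_{r-s})$ with each $q_{r-i}$ in the range of $Q$ and $Qx_r=-\sum_iq_{r-i}$. States form a linear space. With weights $\pi_i=1-(i-1)/s$, set
$$B_r=\sum_{i=1}^s\|q_{r-i}\|^2,\qquad\tilde B_r=\sum_{i=1}^s\pi_i\|q_{r-i}\|^2,\qquad\tilde q_r=\sum_{i=1}^s\pi_iq_{r-i},$$
$$V_r=\Phi(x_r)+\tfrac12B_r,\qquad Z_r=\tfrac12\|Px_r\|^2-\langle e_r,\tilde q_r\rangle,\qquad W_r=32sT\,V_r+Z_r+\frac s{8T}\tilde B_r.$$

**Lemma 2.2.** *Let $\gamma\le\gamma_{\max}$ and $S_r=S(x_r)$. From any state, one step of (DTS) with $u_r=U(x_r)$ satisfies*
$$W_{r+1}\le W_r-\frac{S_r}{16}-\frac{B_r}{16T}-\frac{\|e_r\|^2}s.\tag{3}$$
*Moreover,*
$$32sT\,\Phi(x_r)+\tfrac12\|x_r\|^2\le W_r\le64sT\,S_r+\tfrac12\|x_r\|^2+18sT\,B_r.\tag{4}$$

*Proof.* Both $\|e_r\|^2$ and $\|\tilde q_r\|^2$ are at most $sB_r$. Together with (1), this gives (4).

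Let $\delta=x_{r+1}-x_r$. Since $q_{r-s}=u_r+\delta$,
$$\langle u_r,\delta\rangle+\tfrac12(B_{r+1}-B_r)=-\tfrac12\|Pu_r\|^2-\tfrac12\|\delta\|^2.$$
Combining this with (2) and $b\sqrt{aS_r}\|\delta\|\le\|\delta\|^2/16+4ab^2S_r$ yields
$$V_{r+1}-V_r\le-\tfrac12\|Pu_r\|^2-\tfrac18\|\delta\|^2+4ab^2S_r.\tag{5}$$

Next, $Px_{r+1}=Px_r-Pu_r$ and $\tilde q_{r+1}-\tilde q_r=q_r+e_r/s$. Therefore
$$Z_{r+1}-Z_r=-\langle u_r,x_r\rangle-\frac{\|e_r\|^2}s+\tfrac12\|Pu_r\|^2-\langle\delta,\tilde q_{r+1}\rangle.$$
By (1), $\|q_r\|^2\le aS_r$, so $\|\tilde q_{r+1}\|^2\le s(B_r+aS_r)$. Young's inequality now gives
$$Z_{r+1}-Z_r\le-\frac{S_r}2-\frac{\|e_r\|^2}s+\tfrac12\|Pu_r\|^2+4sT\|\delta\|^2+\frac{B_r}{16T}+\frac{S_r}{16}.\tag{6}$$
Finally, $\tilde B_{r+1}-\tilde B_r=\|q_r\|^2-B_r/s$, so
$$\frac s{8T}(\tilde B_{r+1}-\tilde B_r)\le\frac{S_r}8-\frac{B_r}{8T}.\tag{7}$$

Add $32sT$ times (5) to (6) and (7). This proves (3) provided $128sTab^2\le1/4$, which is trivial for $d=1$. For $d\ge2$ we have $a^3s\le1/27$ and $a\le1/3$, so
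$$128sTab^2=32\big(a^2\cdot a^3s+(a^3s)^2\big)\le\tfrac{128}{729}<\tfrac14.\qquad□$$

**Theorem 2.3.** *Let $\gamma\le\gamma_{\max}$.*

*(a) For every $N$,*
$$\frac1N\sum_{n=0}^{N-1}\|\nabla f(\overline{w_n})\|^2\le\frac{CLT^3\|w_0-w^*\|^2}{\gamma N}.$$

*(b) If every $f_j$ is $\mu$-strongly convex, then*
$$\frac1J\sum_j\|w_{(n,j)}-w^*\|^2\le CT^2\exp\Big(-\frac{cn}{\tau(\gamma)}\Big)\|w_0-w^*\|^2,\qquad\tau(\gamma):=\frac1{\gamma\mu}+\gamma^2L^2t^3.$$

*(c) Keep strong convexity, drop Assumption 2, and allow unbiased stochastic gradients of variance at most $\sigma^2$. Let $w^*$ minimize $f$, and put $\zeta_*^2=\frac1J\sum_j\|\nabla f_j(w^*)\|^2$. Then*
$$\limsup_{n\to\infty}\frac1J\sum_j\mathbb E\|w_{(n,j)}-w^*\|^2\le C'(\sigma^2+\zeta_*^2).$$

*Proof.* (a) For $n=rd+k$ with $0\le k<d$,
$$\|\nabla f(\overline{w_n})\|\le\|g_k\|+L\|Qy_k\|\le\|g_k\|+L\|e_r\|+L\sqrt{aS_r}.$$
The sum of squares over round $r$ is therefore at most
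$$\frac{3L}\gamma\big((1+a^2)S_r+a\|e_r\|^2\big)\le\frac{60LT}\gamma(W_r-W_{r+1}).$$
Telescope, using $W_r\ge0$ and $W_0\le65T^2\|w_0\|^2$.

(b) Substituting $\|x_r\|^2\le4S_r/(\gamma\mu d)$ into (4) and using (3), we get
$$W_{r+1}\le(1-\rho_0)W_r,\qquad\rho_0=\frac d{1024\,(tT^2+1/(\gamma\mu))}.$$
Since $t\le1/(\gamma L)+\gamma^2L^2t^3$, we have $tT^2\le4\tau(\gamma)$. Conclude with $\|y_k\|^2\le\|x_r\|^2\le2W_r$.

(c) Define $U$ and $W$ using the losses $f_j-\langle\nabla f_j(w^*),\cdot\rangle$, which share the minimizer $w^*$. The stacked gradients actually used differ from theirs by errors of mean square at most $\sigma^2+\zeta_*^2$. By nonexpansiveness, $\xi_r=u_r-U(x_r)$ satisfies $\mathbb E\|\xi_r\|^2\le\gamma^2d^2(\sigma^2+\zeta_*^2)$. The same bound holds for the accumulated error within a round.

The actual next state differs from the one in Lemma 2.2 by the state $(-\xi_r,Q\xi_r,0,\dots,0)$. The function $\sqrt W$ is Lipschitz on states. Indeed, $\sqrt\varphi$ is Lipschitz because $\|\nabla\varphi\|^2\le2L\varphi$, so $\Phi$ is a sum of squares of Lipschitz functions. The rest of $W$ is a nonnegative quadratic form by (4). Minkowski's inequality gives
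$$\sqrt{\mathbb EW_{r+1}}\le\sqrt{(1-\rho_0)\,\mathbb EW_r}+C'\sqrt{\sigma^2+\zeta_*^2},$$
and iterating proves the claim. □

### 2.2 PROOF OF INSTABILITY ABOVE THE THRESHOLD

We first build a loss that sustains a rotating disagreement. We then make the algorithm reach that orbit from its prescribed initialization.

Write $v=(p,m)\in\mathbb C^2\cong\mathbb R^4$, with the real inner product. Workers will disagree in $p$ and agree in $m$. For $\alpha>0$, put
$$\varsigma=\frac\alpha d,\qquad\eta=\frac\pi{\alpha s},\qquad\theta=\frac{2\pi-2\eta}s.$$
Choose $\rho\in\{1,\exp(\eta^2/s)\}$, and let
$$z=\rho\exp(\mathrm i\theta),\qquad z'=\rho\exp(6\mathrm i\theta),\qquad D(p,m)=(zp,z'm),\qquad\lambda=\frac{z-1}{z^{-s}-1}.$$
Then $\lambda\sum_{i=1}^sz^{-i}=-1$. The factor 6 will let us treat every $J\ge2$. For $F:\mathbb C^2\to\mathbb R$, let $U_F=I-(I-\varsigma\nabla F)^d$, where the power denotes composition.

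**Lemma 2.4.** *There are absolute constants $\nu,\alpha_0\in(0,1/2)$ and $C_0$ with the following property. If $d\ge2$, $\alpha\le\alpha_0$ and $\alpha^3s\ge C_0$, then for either choice of $\rho$ there is a $0.9$-strongly convex, $1.1$-smooth $F$ such that:*

1. *$F$ is positively homogeneous of degree 2, and $F(\omega p,\omega^6m)=F(p,m)$ whenever $|\omega|=1$.*
2. *At $v^\circ=(1,\nu)$ we have $U_F(v^\circ)=u^\circ:=(\lambda,(1-z')\nu)$.*

*Proof.* All $O(\cdot)$ terms in this proof have absolute constants.

*The target.* We have $1/s\le\eta\le\pi\alpha^2/C_0$. Thus $z^{-s}-1=2\mathrm i\eta(1+O(\eta))$ and $z-1=(2\pi\mathrm i/s)(1+O(\eta))$. With $g^\circ=(1,0)$, it follows that
$$u^\circ=\alpha g^\circ+O(1/s).\tag{8}$$

*A family of losses.* Fix a smooth cutoff $\chi$ that equals 1 near the origin and is supported in the open unit ball. For $\beta\in[-\nu,\nu]^4$ and $\xi=\xi_1+\mathrm i\xi_2$, define
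$$\psi_\beta(\xi)=\chi(\xi)\Big(\beta_0-\frac{\nu^2}2+(\beta_1-\nu)\xi_1+\beta_2\xi_2+\beta_3\xi_1\xi_2\Big),$$
$$F_\beta(p,m)=\frac{|p|^2+|m|^2}2+|p|^2\,\psi_\beta\Big(\frac{m\,\overline p^{\,6}}{|p|^7}-\nu\Big).$$
The last term is taken to be zero at $p=0$, and it vanishes unless $|m|\le2|p|$. Hence $F_\beta$ is $C^1$, is smooth off the origin, and has property 1. Off the origin its Hessian is $I+O(\nu)$. Fix $\nu$ small enough that all eigenvalues lie in $[0.9,1.1]$.

Let $K(p,m)=(\mathrm ip,6\mathrm im)$ be the skew-symmetric generator of the symmetry, and let $H=\nabla^2F_\beta(v^\circ)$. Differentiation gives
$$\nabla F_\beta(v^\circ)=(1+2\beta_0-\nu\beta_1-6\mathrm i\nu\beta_2,\ \beta_1+\mathrm i\beta_2),\qquad\langle Hg^\circ,Kg^\circ\rangle=6\nu^2\beta_3.\tag{9}$$
For the second identity, note that $\partial F_\beta/\partial\operatorname{Im}p=-6\nu(\beta_2+\beta_3(\nu/p-\nu))$ when $m=\nu$ and $p$ is real and near 1. Differentiate this at $p=1$.

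*The rotational component.* Restrict to $|\beta_0|,|\beta_1|,|\beta_2|\le\varepsilon_0\le\nu$. Let $y_k,g_k$ be the points and gradients of the $d$ steps from $v^\circ$, and write $U=U_{F_\beta}(v^\circ)$. Then
$$y_k=v^\circ+O(\alpha),\qquad g_k=g^\circ+O(\varepsilon_0+\alpha),\qquad U/\alpha=\nabla F_\beta(v^\circ)+O(\alpha).\tag{10}$$
The symmetry implies $\langle g_k,Ky_k\rangle=0$. Since $v^\circ=y_k+\varsigma\sum_{i<k}g_i$ and $\langle g_i,Kg_i\rangle=0$, we obtain the exact identity
$$\langle U,Kv^\circ\rangle=\varsigma^2\sum_{i<k}\langle g_k-g_i,Kg_i\rangle.$$
Third derivatives of $F_\beta$ are uniformly bounded near $v^\circ$, so
$$g_k-g_i=-\varsigma(k-i)\big(Hg^\circ+O(\varepsilon_0+\alpha)\big).$$
Using $\sum_{i<k}(k-i)=(d^3-d)/6$ and (9), we find
$$\langle U,Kv^\circ\rangle=-\alpha^3(1-d^{-2})\big(\nu^2\beta_3+O(\varepsilon_0+\alpha)\big).\tag{11}$$

*Solving exactly.* Write $E=(E_p,E_m)=(U-u^\circ)/\alpha$. By (8)–(11), $1/s\le\alpha^3/C_0$ and $1-d^{-2}\ge3/4$,
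$$\operatorname{Re}E_p+\nu\operatorname{Re}E_m=2\beta_0+O(\alpha),\qquad\operatorname{Re}E_m=\beta_1+O(\alpha),\qquad\operatorname{Im}E_m=\beta_2+O(\alpha),$$
$$-\frac{\operatorname{Im}E_p+6\nu\operatorname{Im}E_m}{\alpha^2(1-d^{-2})}=\nu^2\beta_3+O(\varepsilon_0+\alpha+1/C_0).$$
Choose $\varepsilon_0$ and $1/C_0$ small relative to $\nu^3$, and then $\alpha_0$ small relative to $\varepsilon_0$. On the box $[-\varepsilon_0,\varepsilon_0]^3\times[-\nu,\nu]$, each of these four continuous functions of $\beta$ is negative on the corresponding lower face and positive on the upper face. By the Poincaré–Miranda theorem, such functions have a common zero. There $E=0$. □

**Theorem 2.5.** *There is an absolute constant $C_1$ such that the following holds. Let $J,d\ge2$, $t/d\ge C_1$, $\gamma\le1/L$, and*
$$(\gamma L)^3d^2t\ge C_1.$$
*Put $h=\min\{3L/4,\ \alpha_0/(\gamma d)\}$. For every $\varepsilon,G>0$, each of the following occurs for some $w_0$ and some losses on $\mathbb R^5$ that satisfy Assumptions 1 and 2 and $\sup_{w,j}\|\nabla f_j(w)-\nabla f(w)\|\le\varepsilon$.*

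*(a) Every $f_j$ is $0.8h$-strongly convex and $1.2h$-smooth, and $\|\overline{w_n}-w^*\|$ grows exponentially.*

*(b) Every $f_j$ has $\|\nabla f_j\|\le G$ everywhere, and $\liminf_n\|\nabla f(\overline{w_n})\|\ge cG$.*

*Proof.* Set $\alpha=\gamma hd=\min\{3a/4,\alpha_0\}$. Lemma 2.4 applies if $C_1$ is large. We use an amplitude $A$ and an integer $M$:

- For (a), take $\rho>1$, $M=1$ and $A$ small.
- For (b), take $\rho=1$, $A=1$ and $M$ large.

*The intended trajectory.* Let $A_r=A\min\{r/M,1\}$ for $r\ge0$, and $A_r=0$ for $r<0$. Define
$$v_r=\Big(-\lambda\sum_{i=1}^sA_{r-i}z^{r-i},\ \nu A_rz'^r\Big),\qquad\hat u_r=\big(\lambda A_rz^r,\ \nu(A_r-A_{r+1}z')z'^r\big).$$
Then $v_0=0$ and $\hat u_r=0$ for $r<0$. With $\Pi(p,m)=(p,0)$,
$$v_{r+1}=v_r-\hat u_r+\Pi\hat u_{r-s}.\tag{12}$$
By Lemma 2.4, $U_F(A_rD^rv^\circ)=A_rD^ru^\circ$. The pair $(v_r,\hat u_r)$ equals $(A_rD^rv^\circ,A_rD^ru^\circ)$ for $r\ge M+s$, and is within $C'A/M$ of it before then. Since $U_F$ is Lipschitz, the defects $\xi_r=\hat u_r-U_F(v_r)$ satisfy
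$$\|\xi_r\|\le C'A/M,\qquad\xi_r=0\quad\text{for }r\ge M+s.$$

*Supplying the defects.* We add a real coordinate that acts as a clock. Let $\ell_n=\sqrt M(1-\varsigma/M)^n$. For $n\le(M+s)d$,
$$\ell_n-\ell_{n+1}\ge2R,\qquad R:=\frac{\varsigma\exp(-2\alpha(1+s))}{2\sqrt M}.$$
Let $\hat y_r=(I-\varsigma\nabla F)^{d-1}(v_r)$. With $\chi$ now a cutoff on $\mathbb R^5$, put
$$\Gamma(v,\ell)=\sum_{r=0}^{M+s-1}\chi\Big(\frac{(v-\hat y_r,\ \ell-\ell_{rd+d-1})}R\Big)\Big\langle\frac{\xi_r}\varsigma,\ v-\hat y_r\Big\rangle.$$
The supports of the summands are disjoint and avoid $\{\ell=0\}$. The $r$-th support meets $\{\ell=\ell_n\}$ only for $n=rd+d-1$, and the gradient at its center is $(\xi_r/\varsigma,0)$. Moreover, $\|\Gamma\|_{C^2}\le C'A/\sqrt M$, which is arbitrarily small in both cases. Define
$$\hat f(v,\ell)=h\Big(F(v)+\frac{\ell^2}{2M}+\Gamma\big(v,\ell/\sqrt M\big)\Big),\qquad w_0=(0,M).$$
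In the variables $(v,\ell/\sqrt M)$, the bracket is $0.8$-strongly convex and $1.2$-smooth. Thus $\hat f$ is convex, $1.2h$-smooth and minimized at $0$. In case (a) it is $0.8h$-strongly convex.

*The workers.* Split the workers into pairs and triples, and assign them square and cube roots of unity respectively. This gives sixth roots of unity $\omega_j$ with $\sum_j\omega_j=0$. Put $\Omega_j(p,m,\ell)=(\omega_jp,m,\ell)$ and $f_j=\hat f\circ\Omega_j^{-1}$. Since $F(\omega_jp,m)=F(p,m)$, the losses differ only through $\Gamma$. Their gradients are therefore uniformly as close as we wish.

By induction, $w_{(n,j)}=\Omega_j\hat w_n$. Here $\hat w_n$ takes gradient steps on $\hat f$, and at the end of each round adds back the $p$-component of the update accumulated $s$ rounds earlier. The average $\overline{w_n}$ is $\hat w_n$ with $p$ set to zero.

A second induction shows that the clock of $\hat w_n$ equals $\sqrt M\ell_n$ and that round $r$ starts at $v_r$. Indeed, $\Gamma$ affects only the last step of the round, and it does not move the clock. The accumulated update in $v$ is thus $U_F(v_r)+\xi_r=\hat u_r$, and (12) applies.

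For $n=rd+k$ with $r\ge M+s$ and $0\le k<d$, the $v$-component of $\hat w_n$ is $AD^ry_k$, with $y_k$ as in (10). As $\alpha_0$ is small relative to $\nu$, the $m$-component of $\overline{w_n}$ has modulus at least $A\rho^r\nu/2$. This proves (a).

*Bounding the gradients.* In case (b), for large $M$, all iterates and averages have $\|v\|\le2$ and clock in $[0,M]$. Hence $\|\nabla f_j\|\le4h$ at these points. For large $n$, the clock has passed the support of $\Gamma$, so $\|\nabla f(\overline{w_n})\|\ge0.9h\nu/2$.

Replace $f_j$ by $w\mapsto\inf_y\{f_j(y)+4h\|w-y\|\}$. This restricts the convex conjugate to the ball of radius $4h$. The new loss is therefore convex, $L$-smooth and $4h$-Lipschitz, and its gradient is unchanged wherever $\|\nabla f_j\|\le4h$. The trajectory, the gradients at the averages and the common minimizer are all preserved.

The new losses differ from one another by at most $\epsilon'=2h\|\Gamma\|_\infty$. A $2L$-smooth function bounded by $\epsilon'$ has gradient norm at most $\sqrt{8L\epsilon'}$, so their gradients remain arbitrarily close. Finally, replace $f_j(w)$ by $\Lambda^2f_j(w/\Lambda)$ and $w_0$ by $\Lambda w_0$, where $\Lambda=G/(4h)$. This proves (b) with $c=\nu/10$. □

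Part (b) meets both assumptions of the source paper with $\sigma=0$. Above the threshold, an asymptotic error bound therefore cannot replace $G$ by a quantity that tends to zero with the noise and heterogeneity. These are worst-case examples, and we make no claim about generic initial points.

**Corollary 2.5.1.** *For the parameters of Theorem 2.5 and any $\sigma>0$, $\mathbb E\|\overline{w_n}-w^*\|$ can grow exponentially even when all workers sample independently from the same strongly convex finite sum, with variance at most $\sigma^2$.*

*Proof.* Let every worker sample uniformly from the losses in (a), with $\varepsilon=\sigma$. With positive probability, each worker $j$ draws $f_j$ throughout the first $s+1$ rounds. After that, the clock has passed the support of $\Gamma$ and all samples give the same gradient. On this event the trajectory is the one in (a). □

### 2.3 PROOF OF THE OPTIMAL LINEAR RATE

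The source paper compares its correction to SVRG, whose main benefit is linear convergence. We now find the best linear rate that the correction allows. Fix $\kappa=L/\mu\ge2$. Let $\mathcal T(\gamma)$ be the infimum of all $\tau>0$ such that $\|\overline{w_n}-w^*\|=O(\exp(-n/\tau))$ on every instance with $\mu$-strongly convex losses satisfying Assumptions 1 and 2. The implied constant may depend on the instance, and $\inf\emptyset=\infty$.

**Lemma 2.6.** *If $\gamma\le1/L$ and $s$ exceeds an absolute constant, then $\mathcal T(\gamma)\ge c\,\tau(\gamma)$.*

*Proof.* Identical losses $\mu w^2/2$ give $\mathcal T(\gamma)\ge1/(2\gamma\mu)$. In this proof, put $\lambda=1-(1-\gamma L)^d\ge1-\exp(-a)$. Fix a large absolute constant $C_2$ and assume $s\ge2C_2$.

If $\lambda s<C_2$, then $\lambda<1/2$, so $a\le2\lambda$. Hence $\gamma^2L^2t^3=(as)^3/(\gamma L)\le C/(\gamma\mu)$, and we are done.

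Otherwise, the map
$$\xi\mapsto\frac1s\Big(2\pi\mathrm i-\log\Big(1+\frac{\exp(\xi)-1}\lambda\Big)\Big)$$
sends the disc $|\xi-2\pi\mathrm i/s|\le1/s$ continuously into itself. A fixed point gives $z_0=\exp(\xi)$ with $0<|z_0-1|\le C/s$ and $z_0^{-s}=1+(z_0-1)/\lambda$. Equivalently, $1+\lambda\Sigma(z_0)=0$, where $\Sigma(z)=\sum_{i=1}^sz^{-i}$. If $|z_0|\le1$, then
$$|z_0|^{-2s}=1+\frac{(1-\lambda)|z_0-1|^2-\lambda(1-|z_0|^2)}{\lambda^2}\le1+\frac C{a^2s^2},$$
because $(1-\lambda)/\lambda^2\le1/(4\sinh^2(a/2))\le1/a^2$. So $|z_0|\ge\exp(-C/(a^2s^3))$ in all cases.

To see this mode in the average, we use generating functions, as Arjevani et al. (2020) do for delayed gradient descent. Give worker 1 the loss $L'w^2/2$ with $\mu\le L'<L$, give the others $Lw^2/2$, and take $w_0=1$. Put
$$\Delta=(1-\gamma L)^d-(1-\gamma L')^d\ne0,\quad\lambda_1=\lambda+\frac\Delta J,\quad\lambda_2=\lambda+\frac{J-1}J\Delta,\quad\vartheta=\frac{J-1}{J^2}.$$
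By (DTS), $X_r=\overline{w_{rd}}$ and $Y_r=w_{(rd,1)}-w_{(rd,2)}$ satisfy
$$X_{r+1}=(1-\lambda_1)X_r-\vartheta\Delta Y_r,\qquad Y_r=-\sum_{i=1}^s(\Delta X_{r-i}+\lambda_2Y_{r-i})$$
for $r\ge0$, where terms with negative index are zero. Therefore
$$\sum_{r\ge0}X_rz^{-r}=\frac{z\,(1+\lambda_2\Sigma(z))}{(z-1+\lambda_1)(1+\lambda_2\Sigma(z))-\vartheta\Delta^2\Sigma(z)}.$$
As $L'\uparrow L$, Hurwitz's theorem gives zeros $z_\Delta\to z_0$ of the denominator. The numerator cannot vanish at $z_\Delta$, since this would force both $\Sigma=0$ and $1+\lambda_2\Sigma=0$. Thus $z_\Delta$ is a pole, and $\limsup_r|X_r|^{1/r}\ge|z_\Delta|$. Letting $L'\uparrow L$ gives $\mathcal T(\gamma)\ge c\,da^2s^3=c\,\gamma^2L^2t^3$. □

**Theorem 2.7.** *Let $J\ge2$ and $\kappa\ge2$, and let the integer $t/d$ exceed an absolute constant. Then*
$$\inf_{0<\gamma\le1/L}\mathcal T(\gamma)=\begin{cases}\Theta\big(t\kappa^{2/3}+\kappa\big),&d=1,\\[2pt]\Theta\big(t\kappa^{2/3}+\kappa\,d^{2/3}t^{1/3}\big),&d\ge2.\end{cases}$$

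*Proof.* For the upper bounds, apply Theorem 2.3(b) with $\gamma=\min\{\kappa^{1/3}/(Lt),\gamma_{\max}\}$.

For the lower bounds, note that $\tau(\gamma)\ge\kappa$ and
$$\tau(\gamma)\ge(\gamma\mu)^{-2/3}(\gamma^2L^2t^3)^{1/3}=t\kappa^{2/3}.$$
By Lemma 2.6, it remains to obtain the term $\kappa(d^2t)^{1/3}$ when $d\ge2$. Take $h$ and $C_1$ from Theorem 2.5.

- If $(\gamma L)^3d^2t<C_1$, then $\tau(\gamma)\ge1/(\gamma\mu)\ge c\kappa(d^2t)^{1/3}$.
- If $(\gamma L)^3d^2t\ge C_1$ and $0.8h\ge\mu$, then Theorem 2.5(a) gives $\mathcal T(\gamma)=\infty$.
- If $0.8h<\mu$, then $\mu\le L/2$ forces $h=\alpha_0/(\gamma d)$. So $\gamma Lt\ge c\kappa$, and $\tau(\gamma)\ge c\kappa^2t\ge c\kappa(d^2t)^{1/3}$. □

Synchronous gradient descent, waiting $t$ steps for each average, has time constant $\Theta(t\kappa)$. Dividing gives the following.

**Corollary 2.7.1.** *In the setting of Theorem 2.7 with $d\ge2$, the best constant stepsize $\gamma\le1/L$ improves the worst-case time constant of synchronous gradient descent by a factor $\Theta(\min\{\kappa^{1/3},(t/d)^{2/3}\})$.*

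On these instances, local steps without any correction have time constant $\Theta(\kappa)$. The dependence on $t$ in Theorem 2.7 is thus caused entirely by the delayed correction.
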